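# Alternating oblique projections for coupled power-law systems

Claude

*Autonomous unpublished manuscript*

The alternating oblique projection (AOP) method of Hernández-Ramos is extended to saddle point systems whose leading block is the inverse of $\xi\mapsto|\xi|^{p-2}\xi$, $p>2$. The orthogonal projection onto the constraints is assumed bounded in $L^p$. We show that some constant stepsize contracts the energy error if and only if this projection is also bounded in an $L^2$ norm weighted by the solution. In that case AOP with a line search converges linearly from every starting point. For the homogeneous Dirichlet problem $-\Delta_pu=s$, a step consists of two Poisson solves, with no regularization. We prove the weighted bound, and hence linear convergence, for positive Lipschitz $s$ on rectangles and smooth planar domains, and for $s=1$ on smooth convex domains in any dimension. For quasi-uniform linear finite elements on a rectangle, the rate is independent of the mesh until the discretization error is reached.

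**Keywords:** alternating projections, Uzawa, $p$-Laplacian, Muckenhoupt weights, linear convergence

**AMS subject classification:** 65J15, 65N22, 35J92

## 1. Problem definition

Consider the system

$$A(x)+B^{\mathrm T}\lambda=f,\qquad B(x-g)=0. \tag{1}$$

Let $P$ be the orthogonal projection onto $\ker B$ and let $R=I-P$. When $A$ is a symmetric positive definite matrix, the AOP method [16] solves (1) using only $A$, $A^{-1}$ and $P$. Its rate is controlled by one number, $\|A^{-1}RA\|_A=\|R\|_{A^{-1}}$.

Both projections of [16] still make sense when $A$ is nonlinear. We ask whether the norm of $R$, measured only at the solution, still governs convergence when the derivative of $A$ is unbounded.

We work on a finite measure space $\Omega$, which covers both discrete and continuous problems. Write $L^p=L^p(\Omega;\mathbb R^N)$ and $p'=p/(p-1)$, and let $\langle\cdot,\cdot\rangle$ be the integral pairing. The hypotheses are:

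**H1.** $2<p<\infty$, $f\in L^p$, $g\in L^{p'}$, and $A(x)=|x|^{p'-2}x$ pointwise. Thus $A^{-1}(\xi)=|\xi|^{p-2}\xi$.

**H2.** $R$ is an orthogonal projection in $L^2$, and $\|Re\|_p\le\kappa\|e\|_p$ for all $e\in L^p$, where $\kappa\ge1$.

By duality, $R$ and $P=I-R$ extend boundedly to $L^{p'}$. Define

$$X=\{\xi\in L^p: P(\xi-f)=0\},\qquad Y=\{y\in L^{p'}: R(y-g)=0\},\qquad V=A^{-1}(X).$$

After elimination of $\lambda$, system (1) reads $x\in V\cap Y$. Put

$$\Phi(\xi)=\tfrac1p\|\xi\|_p^p,\qquad J(\xi)=\Phi(\xi)-\langle g,\xi\rangle .$$

**Proposition 1.1.** The set $V\cap Y$ has exactly one element $x^*$, and $\xi^*=A(x^*)$ minimizes $J$ on $X$.

*Proof.* The functional $J$ is continuous, strictly convex and coercive on the closed affine subspace $X$ of the reflexive space $L^p$. Its unique minimizer is characterized by $\langle A^{-1}(\xi)-g,Re\rangle=0$ for all $e\in L^p$, that is, by $A^{-1}(\xi)\in Y$. □

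For $\zeta\in L^p$ define the seminorm and the constant

$$\|e\|_\zeta^2=\int_\Omega|\zeta|^{p-2}|e|^2,\qquad q(\zeta)=\inf\{q\ge0:\ \|Re\|_\zeta\le q\|e\|_\zeta\ \text{ for all } e\in L^p\}.$$

The value $q(\zeta)=\infty$ is allowed, and $q(0)=0$. The analogue of $\|R\|_{A^{-1}}$ is $q_*=q(\xi^*)$.

Section 3 shows that $q_*<\infty$ is sufficient for global linear convergence, and is necessary for contraction with a constant stepsize. Section 4 discusses earlier work, and section 5 accelerates the method. Section 6 proves $q_*<\infty$ for the $p$-Laplace problems listed in the abstract, although their weight $|\nabla u|^{p-2}$ always has zeros.

Throughout, H1 and H2 are in force. In sections 2–5, $c$ and $C$ denote positive constants that depend only on $p$.

## 2. Alternating oblique projections

Define

$$\widetilde Px=x-R(x-g),\qquad \widetilde Rz=Pf+Rz,\qquad \widetilde Q=A^{-1}\circ\widetilde R\circ A .$$

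These maps are idempotent, with ranges $Y$, $X$ and $V$ respectively. For linear $A$, the map $\widetilde Q$ is the oblique projection of [16]. The set $V$ is now curved, so we take the step in the variable $\xi=A(x)$, where it is flat.

**Definition 2.1 (nonlinear AOP).** Starting from $x_0\in V$, set

$$A(x_{k+1})=A(x_k)+\alpha_kd_k,\qquad d_k=A(\widetilde Q\widetilde Px_k)-A(x_k).$$

Errors are measured by the Bregman distance and the energy error,

$$D(\xi,\eta)=\Phi(\xi)-\Phi(\eta)-\langle A^{-1}(\eta),\xi-\eta\rangle,\qquad E(\xi)=J(\xi)-J(\xi^*).$$

The next lemma collects standard quasi-norm estimates (cf. [6,11]).

**Lemma 2.1.** For $\xi,\eta,\zeta,e\in L^p$,

1. $c(\|e\|_\eta^2+\|e\|_p^p)\le D(\eta+e,\eta)\le C(\|e\|_\eta^2+\|e\|_p^p)$,
2. $\|e\|_\eta^2\le C\|e\|_\zeta^2+C\|\eta-\zeta\|_p^{p-2}\|e\|_p^2$,
3. $|\langle A^{-1}(\xi)-A^{-1}(\eta),e\rangle|\le C\,D(\xi,\eta)^{1/2}\,(\|e\|_\xi^2+\|e\|_\eta^2)^{1/2}$.

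*Proof.* 1. The Hessian of $|a|^p/p$ has eigenvalues between $|a|^{p-2}$ and $(p-1)|a|^{p-2}$. The integral $\int_0^1(1-t)|a+t(b-a)|^{p-2}dt$ is continuous and homogeneous of degree $p-2$ in $(a,b)$, and positive for $(a,b)\ne0$. It is therefore comparable both to $|a|^{p-2}+|b-a|^{p-2}$ and to

$$m(a,b)=|a|^{p-2}+|b|^{p-2}.$$

Taylor's formula gives item 1, and also $D(\xi,\eta)\ge c\int m(\xi,\eta)|\xi-\eta|^2$. In the same way,

$$\begin{aligned}(A^{-1}(a)-A^{-1}(b))\cdot(a-b)&\ge c\,m(a,b)|a-b|^2,\\ |A^{-1}(a)-A^{-1}(b)|&\le C\,m(a,b)|a-b|.\end{aligned} \tag{2}$$

2. Use $|\eta|^{p-2}\le C|\zeta|^{p-2}+C|\eta-\zeta|^{p-2}$ and Hölder's inequality.

3. Use the second line of (2), the Cauchy–Schwarz inequality, and the lower bound on $D$ just obtained. □

We also need the hypercircle identity of Prager and Synge [24] in Bregman form.

**Lemma 2.2.** Let $\xi\in X$, $y\in Y$ and $z=A(y)$. Then

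1. $E(\xi)=D(\xi,\xi^*)$,
2. $D(\xi,z)=E(\xi)+D(\xi^*,z)$,
3. $\|\xi-\xi^*\|_p^p+\|z-\xi^*\|_p^p\le C\,D(\xi,z)$.

*Proof.* The two sides of item 1 differ by $\langle x^*-g,\xi-\xi^*\rangle$, and those of item 2 by $\langle x^*-y,\xi-\xi^*\rangle$. Each of these pairs an element of $\ker R$ with an element of the range of $R$, so it vanishes. Item 3 follows from items 1 and 2 and lemma 2.1, item 1. □

## 3. Analysis of the method

Since $\widetilde Rz-\xi=R(z-\xi)$ for $\xi\in X$, definition 2.1 takes the following form.

**M1.** Choose $\xi_0\in X$. For $k=0,1,\dots$:

- $x_k=A^{-1}(\xi_k)$, $\quad y_k=\widetilde Px_k$, $\quad z_k=A(y_k)$
- $\delta_k=\langle x_k-y_k,\xi_k-z_k\rangle$; stop if $\delta_k=0$
- $d_k=R(z_k-\xi_k)$
- $\xi_{k+1}=\xi_k+\alpha_kd_k$

By a *line search* we mean either of two rules. The exact rule minimizes $J(\xi_k+\alpha d_k)$ over $\alpha$. The Armijo rule takes the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $J(\xi_k+\alpha d_k)\le J(\xi_k)-\alpha\delta_k/2$. We omit the index $k$ when discussing a single step.

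### 3.1. Properties

The rates will be expressed through the nonincreasing function

$$\Lambda(t)=\inf_{\zeta\in L^p}\ \big(q(\zeta)^2+\kappa^p\big)\Big(1+\frac{\|\zeta-\xi^*\|_p^p}{t}\Big)^{1-2/p},\qquad t>0. \tag{3}$$

Clearly $\Lambda\ge1$. The choice $\zeta=0$ shows that $\Lambda$ is finite, and $\zeta=\xi^*$ gives $\Lambda\le q_*^2+\kappa^p$.

The weights attached to the iterates may be much worse than the weight attached to the solution. The next lemma shows that they never have to be estimated.

**Lemma 3.1.** There is a constant $C_1\ge1$, depending only on $p$, with the following property. Let $\xi\in X$, $y\in Y$, $z=A(y)$, and let $t>0$ satisfy $t\ge D(\xi,z)$. Let $\eta$ lie on the segment from $\xi$ to $\widetilde Rz$. Then for $e\in L^p$ and $|\tau|\le1$,

$$D(\eta+\tau Re,\eta)\le C_1\tau^2\Lambda(t)\big(D_e+t^{1-2/p}D_e^{2/p}\big),\qquad D_e=D(z+e,z).$$

*Proof.* Fix $\zeta$ with $q=q(\zeta)<\infty$, and put $T=t+\|\zeta-\xi^*\|_p^p$. The vector $\eta-\xi^*$ is a convex combination of $\xi-\xi^*$ and $R(z-\xi^*)$. By lemma 2.2, item 3,

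$$\|z-\zeta\|_p^p\le CT,\qquad\|\eta-\zeta\|_p^p\le C\kappa^pT .$$

By lemma 2.1, item 1, $\|e\|_z^2+\|e\|_p^p\le CD_e$. Two applications of lemma 2.1, item 2, give

$$\|e\|_\zeta^2\le C\big(D_e+T^{1-2/p}D_e^{2/p}\big),\qquad \|Re\|_\eta^2\le Cq^2\|e\|_\zeta^2+C\kappa^pT^{1-2/p}D_e^{2/p}.$$

Moreover $\|Re\|_p^p\le C\kappa^pD_e$ and $|\tau|^p\le\tau^2$. Hence

$$\begin{aligned}D(\eta+\tau Re,\eta)&\le C\tau^2\big(\|Re\|_\eta^2+\|Re\|_p^p\big)\\&\le C\tau^2(q^2+\kappa^p)(T/t)^{1-2/p}\big(D_e+t^{1-2/p}D_e^{2/p}\big).\end{aligned}$$

Take the infimum over $\zeta$. □

**Lemma 3.2.** A step of M1 satisfies

1. $\delta\ge D(\xi,z)\ge E(\xi)$,
2. $\langle x-g,d\rangle=\langle x-x^*,d\rangle=-\delta$,
3. $E(\xi+\alpha d)\le E(\xi)-\alpha\delta/2$, if $\delta>0$ and $0\le\alpha\le 1/(4C_1\Lambda(\delta))$.

*Proof.* 1. We have $\delta=D(\xi,z)+D(z,\xi)$. Apply lemma 2.2, item 2.

2. Since $R(x-g)=R(x-x^*)=x-y$, both pairings equal $\langle x-y,z-\xi\rangle$.

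3. By item 2, $E(\xi+\alpha d)=E(\xi)-\alpha\delta+D(\xi+\alpha d,\xi)$. Use lemma 3.1 with $\eta=\xi$, $e=\xi-z$, $\tau=-\alpha$ and $t=\delta$. Since $D_e\le\delta$, the last term is at most $2C_1\alpha^2\Lambda(\delta)\delta\le\alpha\delta/2$. □

**Remark.** The computable number $\delta_k$ bounds the error from above. It replaces the stopping quantity $\|Rx_k\|_A^2$ of [16].

### 3.2. Convergence

**Theorem 3.1.** Run M1 with a line search from any $\xi_0\in X$, and let $E_k=E(\xi_k)$. As long as $E_k>0$,

$$E_{k+1}\le\Big(1-\frac{c}{\Lambda(E_k)}\Big)E_k. \tag{4}$$

Consequently,

1. $E_k\le S\,(1+c\kappa^{-p}k)^{-p/(p-2)}$, where $S=E_0+\|\xi^*\|_p^p$,
2. if $q_*<\infty$, then $E_k\le\big(1-c/(q_*^2+\kappa^p)\big)^kE_0$.

In both cases $\|\xi_k-\xi^*\|_p^p\le CE_k$.

*Proof.* By lemma 3.2, item 3, the Armijo stepsize is at least $1/(8C_1\Lambda(\delta_k))$. Either rule therefore lowers the energy by at least $\delta_k/(16C_1\Lambda(\delta_k))$. Since $t/\Lambda(t)$ increases and $\delta_k\ge E_k$, we obtain (4). Item 2 follows from $\Lambda\le q_*^2+\kappa^p$.

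For item 1 take $\zeta=0$ in (3). Then $a_k=E_k/S\le1$ satisfies $a_{k+1}\le a_k(1-ba_k^\gamma)$, with $\gamma=1-2/p$ and $b=c\kappa^{-p}$. This implies $a_{k+1}^{-\gamma}\ge a_k^{-\gamma}+\gamma b$, and so

$$a_k\le(1+\gamma bk)^{-1/\gamma}. \tag{5}$$

The last assertion follows from lemma 2.1, item 1. □

**Theorem 3.2.** Regard $d$ and $\delta$ as functions of $\xi\in X$. The following are equivalent:

1. $q_*<\infty$,
2. there are $\alpha>0$ and $\theta<1$ with $E(\xi+\alpha d)\le\theta E(\xi)$ for all $\xi\in X$,
3. there is $\alpha>0$ with $E(\xi+\alpha d)\le E(\xi)$ for all $\xi\in X$ near $\xi^*$,
4. there is $K$ with $\delta\le KE(\xi)$ for all $\xi\in X$ near $\xi^*$.

Moreover, any such $\alpha$ and $K$ satisfy $\alpha q_*^2\le C$ and $q_*^2\le CK$.

*Proof.* Lemma 3.2 gives $1\Rightarrow2$, with $\alpha=1/(4C_1(q_*^2+\kappa^p))$. The implication $2\Rightarrow3$ is immediate.

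$3\Rightarrow4$. Both $\xi$ and $\xi+\alpha d$ have energy error at most $E=E(\xi)$. Lemma 2.1, item 1, and the triangle inequality give $\|\alpha d\|_{\xi^*}^2+\|\alpha d\|_p^p\le CE$. Item 2 of that lemma then gives $\|\alpha d\|_\xi^2\le CE$. By its item 3,

$$\alpha\delta=-\langle x-x^*,\alpha d\rangle\le CE .$$

Thus we may take $K=C/\alpha$.

$4\Rightarrow1$. Let $e\in L^p$ and $v=Re$. Take $\xi=\xi^*+tv$ with $t>0$ small. Since $x-y=R(x-x^*)$, lemma 2.1 gives

$$ct^2\|v\|_{\xi^*}^2\le E(\xi)\le\langle x-x^*,tv\rangle=t\langle x-y,e\rangle\le Ct\,\delta^{1/2}\big(\|e\|_\xi^2+\|e\|_z^2\big)^{1/2}.$$

By hypothesis, $\delta\le CK(t^2\|v\|_{\xi^*}^2+t^p\|v\|_p^p)$. Hence $\xi$ and $z$ tend to $\xi^*$ in $L^p$ as $t\to0$, by lemma 2.2, item 3. Lemma 2.1, item 2, then shows that $\limsup(\|e\|_\xi^2+\|e\|_z^2)\le C\|e\|_{\xi^*}^2$. Dividing by $t^2$ and using $p>2$, we find

$$\|v\|_{\xi^*}^2\le C\sqrt K\,\|v\|_{\xi^*}\|e\|_{\xi^*}.$$

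Therefore $q_*^2\le CK$. □

## 4. Relationship with Uzawa's method and with earlier solvers

In finite dimensions, with $B$ of full row rank, write $\xi_k=f-B^{\mathrm T}\lambda_k$ and $r_k=B(x_k-g)$. Since $R=B^+B$, method M1 becomes

$$\begin{aligned}x_k&=A^{-1}(f-B^{\mathrm T}\lambda_k),\\ \lambda_{k+1}&=\lambda_k+\alpha_k(B^+)^{\mathrm T}\big[A(x_k)-A(x_k-B^+r_k)\big].\end{aligned}$$

This is Uzawa's method with a nonlinear preconditioner. For linear $A$ the preconditioner is $(B^+)^{\mathrm T}AB^+$, as in [16] and in Elman's BFBt method [13]. Here a difference of values of $A$ takes the place of the derivative $A'(x_k)$, which is unbounded near the zeros of $x_k$. This is why no regularization is needed.

Iterations that use the gradients of a function and of its conjugate appear in [4,23]. The algebraic exponents in theorems 3.1 and 5.1 are the usual ones for first-order methods on smooth, uniformly convex functions (cf. [22]), and we do not claim them as new. What the structure of AOP adds is the linear rate.

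For the $p$-Laplace equation, the closest results known to us are the following.

- The augmented Lagrangian method [15] uses Poisson solves, but we know of no mesh-independent linear rate for it in the degenerate case. The linear rate of [14], with a constant-coefficient preconditioner, relies on an additional higher-order term in the equation.
- Weighted descent [17] and the relaxed Kačanov iterations [5,10] solve a new variable-coefficient problem at each step. The Kačanov iterations converge linearly for a fixed relaxation, while the rates proved there for the unrelaxed problem are algebraic.
- The bounds in [1,20] on the number of variable-coefficient solves grow as a power of the number of unknowns. A multigrid barrier method [21] reduces this to a polylogarithmic number under regularity hypotheses.
- Asymptotic linear convergence is proved in [18] for Schwarz methods, whose local and coarse problems are nonlinear.

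To our knowledge, theorem 6.1 below gives the first global linear rate in $W_0^{1,p}$, for a class of degenerate $p$-Laplace problems, by a method that solves only Poisson equations.

## 5. Acceleration of the method

In [16] the method is accelerated by conjugate gradients. Here we keep an iterate in each of $X$ and $Y$ and relax both projections, following the three-sequence pattern of [3].

**M2.** Choose $\xi_0\in X$ and $y_0\in Y$, and set $\tau_{-1}=\frac14$. For $k=0,1,\dots$, let $G_k=D(\xi_k,A(y_k))$ and stop if $G_k=0$. Starting with $\tau=\min\{2\tau_{k-1},\frac12\}$, compute

- $\eta=(1-\tau)\xi_k+\tau\widetilde RA(y_k)$
- $y^+=(1-\tau)y_k+\tau\widetilde PA^{-1}(\eta)$
- $\xi^+=(1-\tau)\xi_k+\tau\widetilde RA(y^+)$

If $D(\xi^+,A(y^+))\le(1-\tau/2)G_k$, set $(\xi_{k+1},y_{k+1},\tau_k)=(\xi^+,y^+,\tau)$. Otherwise halve $\tau$ and repeat.

Each trial needs two new applications of $R$. The first $k$ iterations use at most $2k+\log_2(1/\tau_{k-1})$ trials.

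**Theorem 5.1.** Method M2 is well defined, $E(\xi_k)\le G_k$, and $\tau_k\ge c\Lambda(G_k)^{-p/(p+2)}$. Consequently,

1. $G_k\le(G_0+\|\xi^*\|_p^p)\big(1+c\kappa^{-p^2/(p+2)}k\big)^{-(p+2)/(p-2)}$,
2. if $q_*<\infty$, then $G_k\le\big(1-c(q_*^2+\kappa^p)^{-p/(p+2)}\big)^kG_0$.

*Proof.* The bound $E(\xi_k)\le G_k$ follows from lemma 2.2. Drop the index, and put $z=A(y)$, $z^+=A(y^+)$ and $x=A^{-1}(\eta)$. We first show that

$$D(\xi^+,z^+)\le(1-\tau)\big(G-D(z^+,z)\big)+D(\xi^+,\eta). \tag{6}$$

For this computation, subtract $\xi^*$ from all the $L^p$ variables and $x^*$ from all the $L^{p'}$ variables, and replace $\Phi$ by $D(\xi^*+\cdot\,,\xi^*)$. Bregman distances and gradient relations are unchanged. The maps $\widetilde R,\widetilde P$ become $R,P$, and $\langle y,\xi\rangle=\langle y^+,\xi^+\rangle=0$.

The affine function $\varphi=\Phi(\eta)+\langle x,\cdot-\eta\rangle$ lies below $\Phi$. Therefore

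$$\begin{aligned}\Phi(\xi^+)-D(\xi^+,\eta)=\varphi(\xi^+)&=(1-\tau)\varphi(\xi)+\tau\varphi(z^+)-\tau\langle Px,z^+\rangle\\&\le(1-\tau)\Phi(\xi)+\tau\Phi(z^+)-\langle y^+-(1-\tau)y,z^+\rangle .\end{aligned}$$

Adding $\langle y^+,z^+\rangle-\Phi(z^+)$ gives

$$D(\xi^+,z^+)-D(\xi^+,\eta)\le(1-\tau)\big[\Phi(\xi)-\Phi(z^+)+\langle y,z^+\rangle\big].$$

The bracket equals $D(\xi,z)-D(z^+,z)$, which proves (6).

Return to the original variables. We have $\xi^+=\eta+\tau Re$ with $e=z^+-z$, so $D_e=D(z^+,z)$. Lemma 3.1 with $t=G$, together with $(\tau G)^{1-2/p}D_e^{2/p}\le\tau G+D_e$, yields

$$D(\xi^+,\eta)\le C_1\Lambda(G)\,\tau^{1+2/p}(\tau G+2D_e).$$

Let $\bar\tau_k=(4C_1\Lambda(G_k))^{-p/(p+2)}\le\frac12$. For $\tau\le\bar\tau_k$ the right-hand side is at most $\tau G/4+D_e/2$. By (6), such a trial is accepted.

The sequence $\bar\tau_k$ is nonincreasing, and the first trial of iteration $k\geq1$ is at least $\tau_{k-1}$. Induction gives $\tau_k\ge\bar\tau_k/2$. Item 2 follows at once. Item 1 follows from (5), with $\zeta=0$ and $\gamma=(p-2)/(p+2)$. □

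## 6. The $p$-Laplace equation

### 6.1. Introduction

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a smooth bounded domain or a planar rectangle. Let $s$ be Lipschitz and positive on $\overline\Omega$. We solve

$$-\Delta_pu=-\operatorname{div}(|\nabla u|^{p-2}\nabla u)=s,\qquad u\in W_0^{1,p}(\Omega). \tag{7}$$

The solution minimizes $\mathcal J(v)=\int_\Omega(|\nabla v|^p/p-sv)$.

Let $R$ be the orthogonal projection onto $\nabla H_0^1(\Omega)$. Take $f=0$ and any $g\in L^2$ with $-\operatorname{div}g=s$. Then $\xi^*=\nabla u$, and the weight is $w=|\nabla u|^{p-2}$. With homogeneous Dirichlet conditions in both Poisson problems, M1 reads:

- $x_k=|\nabla u_k|^{p-2}\nabla u_k$
- solve $-\Delta\phi_k=s+\operatorname{div}x_k$, and set $y_k=x_k+\nabla\phi_k$
- solve $\Delta v_k=\operatorname{div}(|y_k|^{p'-2}y_k)$
- $u_{k+1}=u_k+\alpha_k(v_k-u_k)$

Write $(v)_B$ for the mean of $v$ over a ball $B$. A weight on $\mathbb R^N$ belongs to the Muckenhoupt class $A_2$ if $\sup_B\,(w)_B(w^{-1})_B<\infty$. We use the following published results.

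**F1.** For smooth $\Omega$, the projection $R$ is bounded on $L^p$, and on $L^2(\Omega,w)$ for every $w\in A_2$ [7]. For a rectangle the same holds when $w$ is invariant under reflection in the sides. Indeed, reflection turns $R$ into the periodic Calderón–Zygmund operator $\nabla\Delta^{-1}\operatorname{div}$, to which the weighted theory [8] applies. In particular H2 holds.

**F2.** If $N=2$, $p>2$ and $\Delta_pv$ is bounded, then $\nabla v$ is locally Hölder continuous with exponent $1/(p-1)$ [2].

**F3.** For smooth $\Omega$, we have $u\in C^1(\overline\Omega)$ [19]. Also $u>0$ in $\Omega$ and $\nabla u\ne0$ on $\partial\Omega$ [28].

**F4.** If $\Omega$ is smooth and convex and $s=1$, then $u^{1/p'}$ is concave [25].

**F5.** Let $v\ge0$ and $|\Delta_pv|\le1$ in a ball $B_{6\rho}$ with centre $\omega_0$. Harnack's inequality [26] and the interior gradient bound [27] give, after scaling,

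$$\sup_{B_{2\rho}}v\le C\big(v(\omega_0)+\rho^{p'}\big),\qquad \sup_{B_\rho}|\nabla v|\le C\Big(\rho^{-1}\sup_{B_{2\rho}}v+\rho^{1/(p-1)}\Big),$$

where $C=C(p,N)$.

### 6.2. Results

Damascelli and Sciunzi [9] observed that a nonvanishing source converts bounds on second derivatives into integrability of negative powers of $|\nabla u|$. We need a scale-invariant version. The exponent in F2 is exactly the one that provides it.

**Lemma 6.1.** Let $u$ be a $C^1$ weak solution of $-\Delta_pu=s$ in $B_{3r}$, with $s$ bounded and $|s|\ge s_0>0$ almost everywhere. Suppose that

$$\int_{B_{2r}}|s(\cdot+\ell)-s|\le L|\ell|\,r^{N-1}\qquad\text{for }|\ell|<r, \tag{8}$$

$$\sup_{B_{3r}}|\nabla u|\le L\Big(\inf_{B_r}|\nabla u|+r^{1/(p-1)}\Big). \tag{9}$$

Then $w^{-1}\in L^1(B_r)$ and $(w)_{B_r}(w^{-1})_{B_r}\le C(p,N,L,s_0)$.

*Proof.* Let $M=\sup_{B_{3r}}|\nabla u|$. If $\inf_{B_r}|\nabla u|\ge r^{1/(p-1)}$, then (9) bounds the product of means by $(2L)^{p-2}$. Otherwise,

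$$M^{p-1}\le(2L)^{p-1}r. \tag{10}$$

Put $\sigma=|\nabla u|^{p-2}\nabla u$ and $[v]=v(\cdot+\ell)-v$. Let $\chi$ be a cutoff function supported in $B_{2r}$ and equal to 1 on $B_r$, with $0\le\chi\le1$ and $|\nabla\chi|\le C/r$. Testing $-\operatorname{div}[\sigma]=[s]$ with $\chi^2[u]$ gives

$$\int\chi^2[\sigma]\cdot[\nabla u]=-2\int\chi\,[u]\,[\sigma]\cdot\nabla\chi+\int\chi^2[s]\,[u].$$

Let $I=\int\chi^2\,(w+w(\cdot+\ell))\,|[\nabla u]|^2$. From (2), (8) and $|[u]|\le M|\ell|$ we obtain

$$cI\le CI^{1/2}\big(M^p|\ell|^2r^{N-2}\big)^{1/2}+LM|\ell|^2r^{N-1}.$$

Hence $I\le C|\ell|^2(M^pr^{N-2}+Mr^{N-1})$.

The field $W=|\nabla u|^{(p-2)/2}\nabla u$ satisfies $\int_{B_r}|[W]|^2\le CI$. Letting $\ell\to0$ shows that $W\in H^1(B_r)$, with

$$\big(|\nabla W|^2\big)_{B_r}\le C\big(M^pr^{-2}+Mr^{-1}\big).$$

Now $\sigma=|W|^{1-2/p}W$ is a $C^1$ function of the bounded field $W$. By the chain rule,

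$$s_0\le|\operatorname{div}\sigma|\le Cw^{1/2}|\nabla W|\qquad\text{almost everywhere in }B_r .$$

Thus $w^{-1}\le C|\nabla W|^2$. Since $w\le M^{p-2}$,

$$(w)_{B_r}(w^{-1})_{B_r}\le C\Big(\frac{M^{2(p-1)}}{r^2}+\frac{M^{p-1}}r\Big),$$

which is bounded by (10). □

**Theorem 6.1.** Let $p>2$, and let $s$ be Lipschitz and positive on $\overline\Omega$. Assume one of the following:

1. $\Omega$ is a planar rectangle,
2. $\Omega$ is a smooth bounded planar domain,
3. $\Omega\subset\mathbb R^N$ is smooth, bounded and convex, and $s=1$.

Then $|\nabla u|^{p-2}$ extends to an $A_2$ weight and $q_*<\infty$. There is $\theta=\theta(p,\Omega,s)<1$ such that M1 with a line search satisfies, for every $u_0\in W_0^{1,p}(\Omega)$,

$$c\,\|\nabla(u_k-u)\|_p^p\le\mathcal J(u_k)-\mathcal J(u)\le\theta^k\big(\mathcal J(u_0)-\mathcal J(u)\big).$$

*Proof.* By F1 and theorem 3.1, it suffices to construct the $A_2$ extension, which must be reflection invariant in case 1.

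1. Extend $u$ and $s$ by odd reflection in the sides. The result is a periodic weak solution in $\mathbb R^2$, because the odd part of a periodic test function vanishes on $\partial\Omega$. The extended weight is reflection invariant.

The extended source is bounded away from zero in modulus. It is piecewise Lipschitz with jumps along a grid of lines, so (8) holds uniformly for $r\le1$. By F2 and periodicity, so does (9). Lemma 6.1 therefore covers all balls with $r\le1$. For larger balls it is enough that $w$ is bounded and that $w^{-1}$ is periodic and locally integrable.

2. Extend $w$ by 1 outside $\Omega$. By F3, $w$ is bounded and $Z=\{\nabla u=0\}$ is a compact subset of $\Omega$. Put

$$r_0=\tfrac1{30}\operatorname{dist}(Z,\partial\Omega),\qquad\Omega'=\{\omega:\operatorname{dist}(\omega,Z)\le27r_0\}\subset\Omega .$$

Consider a ball $B_r$ with $r\le r_0$. If $\operatorname{dist}(B_r,Z)\ge r_0$, then $w$ is bounded below on $B_r$ by a fixed positive constant. Otherwise $B_{25r}\subset\Omega'$. In that case (8) holds because $s$ is Lipschitz and (9) holds by F2, with a uniform $L$, so lemma 6.1 applies.

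A finite covering now gives $w^{-1}\in L^1(\Omega)$. For $r>r_0$ we conclude from $\int_{B_r}w^{-1}\le|B_r|+\int_\Omega w^{-1}$.

3. The argument of case 2 applies once (9) is proved for balls with $B_{25r}\subset\Omega'$. Let $\omega_0$ minimize $|\nabla u|$ over $\overline{B_r}$, and put $\mu=|\nabla u(\omega_0)|$. By F4, $u^{1/p'}$ lies below its tangent plane at $\omega_0$. Since $u$ is bounded away from zero on $\Omega'$, and $u$, $\nabla u$ are bounded, it follows that

$$u(\omega)\le u(\omega_0)+C_2\,\mu\,|\omega-\omega_0|\qquad(\omega\in\Omega),$$

with $C_2$ independent of the ball. Thus $v=u(\omega_0)+24C_2\mu r-u$ is nonnegative on $B_{24r}(\omega_0)$, and $\Delta_pv=1$. Applying F5 with $\rho=4r$ gives

$$\sup_{B_{4r}(\omega_0)}|\nabla u|\le C\big(\mu+r^{1/(p-1)}\big).$$

Since $B_{3r}\subset B_{4r}(\omega_0)$, this is (9). □

**Comments.**

- The proof of case 2 works on smooth domains in any dimension, provided that $\nabla u$ is locally Hölder continuous with exponent $1/(p-1)$.
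- The conclusion $q_*<\infty$ can fail if $s$ is only nonnegative. Let $\Omega$ be a ball, and let $s\not\equiv0$ be radial and zero near the centre. Then $\nabla u=0$ near the centre. Let $e$ be a nonzero constant vector times a radial bump supported in that region, so that $\|e\|_{\xi^*}=0$. Outside the support, $Re$ is the gradient of a nonzero dipole potential, and is therefore nonzero almost everywhere. Hence $q_*=\infty$. By theorem 3.2, every constant stepsize then increases the energy at some points arbitrarily close to the solution.

Finally, let $U_h\subset W_0^{1,p}(\Omega)$ be the continuous piecewise linear functions on a shape-regular, quasi-uniform family of triangulations of a rectangle. Let $u^h$ minimize $\mathcal J$ on $U_h$, and let $\varepsilon_h=\mathcal J(u^h)-\mathcal J(u)$ be the discretization error. The discrete method solves both Poisson problems in $U_h$. It is M1 with the orthogonal projection $R_h$ onto $\nabla U_h$.

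**Theorem 6.2.** In case 1 of theorem 6.1, there is $\theta<1$, independent of $h$ and of $u_0\in U_h$, such that the discrete method with a line search satisfies

$$\mathcal J(u_k)-\mathcal J(u^h)\le\max\big\{\varepsilon_h,\ \theta^k\big(\mathcal J(u_0)-\mathcal J(u^h)\big)\big\}.$$

*Proof.* On a convex polygon with such meshes, the Ritz projection $\Pi_h$ satisfies $|\nabla\Pi_hv|\le C\mathcal M(\nabla v)$ almost everywhere [12]. Here $\mathcal M$ is the Hardy–Littlewood maximal operator and $C$ is independent of $h$. Hence $|R_he|\le C\mathcal M(Re)$.

The operator $\mathcal M$ is bounded on $L^p$, and on $L^2(w)$ for $w\in A_2$ [8]. By F1 and theorem 6.1, the constants $\kappa$ and $q(\nabla u)$ of $R_h$ are bounded independently of $h$.

For the discrete problem, $\xi^*=\nabla u^h$. In (3) choose $\zeta=\nabla u$, the gradient of the continuous solution. Lemmas 2.1 and 2.2, applied to the continuous problem, give $\|\zeta-\xi^*\|_p^p\le C\varepsilon_h$. Therefore $\Lambda(t)$ is bounded uniformly in $h$ for $t\ge\varepsilon_h$. Apply (4) as long as $E_k\ge\varepsilon_h$, and use the monotonicity of $E_k$ afterwards. □

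**Remark.** On a uniform grid of right triangles with $n$ nodes, the Poisson matrix is a five-point stencil, and a solve costs $O(n\log n)$ by the fast sine transform. Starting from $u_0=0$, the method reaches $E_k\le\max\{\varepsilon_h,h^2\}$ in $O(\log n)$ steps, each with a bounded number of Armijo trials. The total is $O(n\log^2n)$ operations, counting the evaluation of a real power as one operation.

## 7. Conclusions

For power-law systems with $p>2$ and an $L^p$-bounded projection, the weighted norm $q_*$ plays the role that $\|A^{-1}RA\|_A$ plays in [16]. Its finiteness is equivalent to contraction with a constant stepsize, and also to the stopping quantity $\delta$ being comparable to the error. For the problems of theorem 6.1 the equation itself forces $q_*<\infty$. Their energy error can therefore be reduced by a factor $\varepsilon$ with $O(\log(1/\varepsilon))$ Poisson solves.

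The constants have not been optimized, and no numerical experiments are reported. The following questions remain open here:

- Is $q_*$ finite for every positive Lipschitz source on smooth domains in dimension $N\ge3$?
- What is the exact rate of the line search version for (7) when $q_*=\infty$?
- Can the exponent $p/(p+2)$ in theorem 5.1, item 2, be lowered to $1/2$, as in the linear case?
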